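\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumerate}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\mathrm{L}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A short proof that two samples suffice to cluster a mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ distributions with disjoint supports are mixed in two different proportions and that each mixture is sampled. The main theorem of Lee, Gilad-Bachrach and Caruana (2013) says that the supports are recovered by the Double Sample Clustering (DSC) algorithm, which recursively trains classifiers to tell the samples apart. We give a short proof, with the same gap condition, threshold and conclusion. A single inequality for conditional probabilities shows that the algorithm follows a fixed ideal tree. The proof also accounts for the reuse of data in the recursion, which the original argument overlooks. Here it matters how the learner receives its weighted samples. With resampling, the theorem holds for every learner that meets the original hypothesis. If the learner is handed all the points, the theorem holds for empirical risk minimization in a VC class, but it is false for general learners.
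\end{abstract}

\section{Introduction}

A single sample from a mixture does not determine the components unless something is assumed about their shape. Lee, Gilad-Bachrach and Caruana \cite{LGC13} showed that, for components with disjoint supports, a second sample with other mixing weights can take the place of such an assumption. The best classifier for telling the two samples apart is constant on each support. Their DSC algorithm therefore trains a classifier, cuts the space accordingly, and recurses. Their main theorem \cite[Theorem~2]{LGC13} states that the leaves of the resulting tree approximate the supports.

The reason is easy to see when all classifiers are exact. The difficulty is that a learned classifier leaks a little of each component to the wrong side, and this changes every later classification problem. The original proof controls the leaks through four auxiliary lemmas. Our treatment differs in three ways:
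\begin{enumerate}[(a)]
\item We fix in advance the tree that exact classifiers would build, and record one number per node: the distance between the actual region and the ideal one.
\item We compare whole conditional distributions. One inequality then shows when the algorithm stops, when it splits, and to which side each component goes. No estimates of individual perturbed mixing weights are needed.
\item We deal with the dependence between a region and the data that fall in it, using the birthday bound.
\end{enumerate}
The only other tools in the proof are Markov's inequality and the union bound.

\subsection{Definitions and Notations}

All sets are measurable. The space $X$ is partitioned into \emph{clusters} $C_1,\ldots,C_K$, where $K\geq2$, and $\theta_i$ is a probability measure with $\theta_i(C_i)=1$. A \emph{block} is a non-empty union of clusters. For $j=1,2$, let $\Phi^j=(\phi^j_1,\ldots,\phi^j_K)$ be a probability vector with all entries at least $b>0$, and let $D_j=\sum_i\phi^j_i\theta_i$. The data are two independent i.i.d.\ samples $S_1,S_2$ from $D_1,D_2$, of sizes $n_1,n_2$. We put $n=\min(n_1,n_2)$.

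Distances between sets are measured by
\[
d(A,U)=\mu(A\sd U),\qquad\mbox{where }\mu=\theta_1+\cdots+\theta_K .
\]
Note that $b\mu\leq D_j\leq\mu$. We identify a classifier with the set $H$ on which it predicts $+1$, and write $\err_\nu(H)$ for its error under a distribution $\nu$ on $X\times\{\pm1\}$.

For a region $A$ with $\mu(A)>0$, let $\nu_A$ be the law of the following example: with probability $1/2$ a point from $D_1(\cdot\mid A)$ labeled $+1$, and otherwise a point from $D_2(\cdot\mid A)$ labeled $-1$. Then
\begin{equation}\label{eq:err}
\err_{\nu_A}(H)=\frac{1-W_A(H)}{2},\qquad\mbox{where }W_A(H)=D_1(H\mid A)-D_2(H\mid A).
\end{equation}

\subsection{Examples}\label{sub:examples}

Take the weights $\Phi^1=(0.4,0.3,0.3)$ and $\Phi^2=(0.5,0.1,0.4)$ from \cite[Figure~2]{LGC13}. The values of $W_X$ on the clusters are $-0.1$, $0.2$ and $-0.1$, so an exact classifier cuts $C_2$ away from $U=C_1\cup C_3$. Next, $W_U(C_1)=1/63=-W_U(C_3)$, so a second exact classifier finishes the job.

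Now let the first classifier err slightly, so that the second one is trained on a region $A$ that is close to $U$ but includes a sliver of $C_2$. The best classifier on $A$ is $C_1\cup C_2$. It is still a union of clusters, so the learner will be required to compete with it, and inside $U$ it still makes the ideal cut. Hence the second mistake is added to the first and does not amplify it. The proof makes this observation at every node.

Section~\ref{sec:main} presents the theorem and the two lemmas behind it. Section~\ref{sec:entire}, which is not needed for that theorem, considers learners that receive all the points in their region. Table~\ref{tab:cases} lists the outcomes, and the appendix contains all the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Resampling} & \textbf{Entire sample}\\
\hline\hline
\textbf{Any separating learner} & holds (Theorem~\ref{thm:main}) & can fail (Theorem~\ref{thm:entire})\\
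\hline
\textbf{Risk minimizer in a VC class} & holds (Theorem~\ref{thm:main}) & holds (Theorem~\ref{thm:entire})\\
\hline
\end{tabular}
\caption{\label{tab:cases}The DSC guarantee under two ways of passing weighted data to the learner.}
\end{table}

\subsection{Comparison to prior art}

The only earlier proof that we know is the one in \cite{LGC13}. From it we keep the induction on depth, with a loss of $4\epsilon/g$ per level, and the comparison of the learned classifier with the best union of clusters. That comparison is the classical formula for excess risk over the Bayes rule \cite[Chapter~2]{DGL96}, and (\ref{eq:err}) is the usual link between error and $L_1$ distance, as in \cite{BBCP07}. Lemmas~2--5 of \cite{LGC13} use separate computations to bound the optimal error, to show that both sides of a split are occupied, to bound the margin, and to treat a region with one dominant cluster. Here all four facts come from the continuity of conditioning in total variation, an elementary fact for which we claim no novelty.

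The proof in \cite{LGC13} applies the learner's guarantee to the points in a region as if they were fresh, although the region was chosen using those points. This is the problem studied in adaptive data analysis \cite{DFHPRR15}, where subsampling is a known remedy \cite{Blanc25}. We need only the birthday comparison of sampling with and without replacement \cite{Freedman77}. Passing weights to a learner by resampling is familiar from boosting \cite{FS96}.

A recursion similar to DSC appears in the TreeRank algorithm of Cl\'emen\c{c}on and Vayatis \cite{CV09}, whose goal is to approximate the optimal ROC curve. Katz-Samuels, Blanchard and Scott \cite{KBS19} and Bonnet-Guerrini et al.\ \cite{BIPP26} recover components from several mixtures by other algorithms.

\section{The Double Sample Clustering (DSC) algorithm and its ideal tree}\label{sec:main}

Algorithm~\ref{alg:dsc} recalls the procedure of \cite{LGC13}. Each call has a \emph{region}. The root has region $X$, and a call with region $A$ that splits by $H$ has children with regions $A\cap H$ and $A\setminus H$.

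\begin{algorithm}[ht]
\caption{\label{alg:dsc}\textbf{Double Sample Clustering (DSC)} \cite{LGC13}}
\textbf{Inputs:} samples $S_1,S_2$, a learner $\alg$ and a threshold $\tau$.

\textbf{Outputs:} a binary tree with a classifier at each internal node.

\textbf{Algorithm:}
\begin{enumerate}
\item Label $S_1$ by $+1$ and $S_2$ by $-1$. Spread a weight of $1/2$ evenly over each sample.
\item Run $\alg$ on the weighted data, obtaining a classifier $H$ and an error estimate $e$.
\item If $e\geq1/2-\tau$, output a leaf.
\item Otherwise output a node holding $H$, with subtrees built recursively from $(S_1\cap H,S_2\cap H)$ and $(S_1\setminus H,S_2\setminus H)$.
\end{enumerate}
\end{algorithm}

The whole analysis rests on the fact that nearby regions pose nearly the same classification problem.

\begin{lemma}\label{lem:cond}
If $U$ is a block and $\mu(A)>0$, then $|W_A(H)-W_U(H)|\leq2d(A,U)/b$ for every set $H$.
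\end{lemma}

The next three definitions are those of \cite{LGC13}, in our notation.

\begin{definition}\label{def:sep}
A pair $(H,e)$ is \emph{$\epsilon$-accurate} for $\nu$ if $|e-\err_\nu(H)|\leq\epsilon$ and $\err_\nu(H)\leq\err_\nu(B)+\epsilon$ for every union of clusters $B$. The learner $\alg$ \emph{separates} the clusters if for all $\epsilon,\delta>0$ there is $N_\alg(\epsilon,\delta)$ with this property: for every $\nu$, given more than $N_\alg(\epsilon,\delta)$ i.i.d.\ examples from $\nu$, the output of $\alg$ is $\epsilon$-accurate with probability at least $1-\delta$.
\end{definition}

\begin{definition}
A tree \emph{$\epsilon$-clusters} $\theta_1,\ldots,\theta_K$ if for each $i$ it has a leaf whose region $A$ satisfies $\theta_i(A)\geq1-\epsilon$ and $\theta_{i'}(A)<\epsilon$ for all $i'\neq i$.
\end{definition}

\begin{definition}
The \emph{gap} $g$ is the least value of
\[
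|W_U(C_i)|=\left|\frac{\phi^1_i}{\sum_{k\in I}\phi^1_k}-\frac{\phi^2_i}{\sum_{k\in I}\phi^2_k}\right|
\]
over all blocks $U=\bigcup_{k\in I}C_k$ with $|I|>1$ and all $i\in I$.
\end{definition}

Assume that $g>0$, and note that $g\leq1$. For a block $U$ with several clusters, let $U^+$ be the union of its clusters with $W_U(C_i)>0$, and let $U^-=U\setminus U^+$. Both are blocks, because the numbers $W_U(C_i)$ for $C_i\subseteq U$ are non-zero and sum to zero. Starting at $X$ and splitting in this way until single clusters remain gives the \emph{ideal tree}. Its leaves are $C_1,\ldots,C_K$, so it has $2K-1$ nodes and depth less than $K$. An accurate call near one of its nodes makes the ideal decision:

\begin{lemma}\label{lem:step}
Let $U$ be a block, let $d(A,U)\leq gb/16$, and let $(H,e)$ be $\epsilon$-accurate for $\nu_A$, where $\epsilon\leq g/16$.
\begin{enumerate}
\item If $U$ is a single cluster, then $e\geq1/2-g/8$.
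\item Otherwise $e<1/2-g/8$, and both $d(A\cap H,U^+)$ and $d(A\setminus H,U^-)$ are at most $d(A,U)+4\epsilon/g$.
\end{enumerate}
\end{lemma}

One point has to be settled before the theorem is stated. Definition~\ref{def:sep} concerns unweighted i.i.d.\ examples, whereas step~2 of DSC supplies weighted data, and \cite{LGC13} does not say how to pass from one to the other. In this section step~2 is carried out by \emph{resampling}: $\alg$ receives $m=\lceil n^{1/3}\rceil$ independent draws from the weighted data, where $n$ refers to the original samples. Each draw picks $j\in\{1,2\}$ by a fair coin and then a uniform point of the current $S_j$. An attempt to draw from an empty sample counts as a failure of the run. Section~\ref{sec:entire} shows that the theorem is false without some provision of this kind.

\begin{theorem}\label{thm:main}
Let $\alg$ separate the clusters, let the gap be $g>0$, and let all mixing weights be at least $b>0$. For all $\epsilon^*,\delta^*>0$ there is $N=N(\epsilon^*,\delta^*,g,b,K)$ such that, whenever $n_1,n_2>N$, DSC with threshold $\tau=g/8$ outputs a tree that $\epsilon^*$-clusters $\theta_1,\ldots,\theta_K$ with probability at least $1-\delta^*$.
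\end{theorem}

As in \cite{LGC13}, the function $N$ depends on the learner through $N_\alg$. The proof asks the learner for accuracy $\epsilon=\min\{g\epsilon^*/(4K),\,g^2b/(64K)\}$, which is no more than the original proof asks. Our $N$ is polynomial in $N_\alg(\epsilon,\delta^*/(4K))$, $K$, $1/b$ and $1/\delta^*$. We have not optimized it, and it is larger than the value computed in the original proof, which treats the data as fresh.

\section{Training on the entire sample}\label{sec:entire}

Step~2 could instead hand the learner all the points in the region together with their weights. This works for learners of bounded capacity, of the kind that motivates the algorithm in \cite{LGC13}. Definition~\ref{def:sep} alone is not enough, because it leaves the learner almost free to choose how its own training points are routed.

\begin{theorem}\label{thm:entire}
Suppose that step~2 passes the entire weighted data to $\alg$.
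\begin{enumerate}
\item Let $\mathcal H$ be a class of finite VC dimension that contains all unions of clusters and satisfies the usual measurability conditions. If $\alg$ returns a minimizer of the weighted training error over $\mathcal H$, with that error as $e$, then the conclusion of Theorem~\ref{thm:main} holds, with $N$ depending also on the VC dimension.
\item There are mixtures with $K=3$ and $g,b>0$, and a learner that separates their clusters, such that for all sample sizes DSC almost surely fails to output a tree that $\frac12$-clusters the components.
\end{enumerate}
\end{theorem}

The learner in the second part also satisfies the analogue of Definition~\ref{def:sep} for a weighted pair of independent samples. Thus the failure is caused by the reuse of data and not by the weights.

\section{Conclusions}

DSC succeeds because conditioning is continuous and the gap keeps every decision away from a tie. The algorithm therefore builds a tree of the same shape as the ideal one, with errors that add up along each branch. This part of the argument is deterministic and applies to any implementation whose calls are accurate. Resampling provides such calls for every separating learner, and uniform convergence provides them for risk minimizers in a VC class.

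\appendix
\section{Supplementary Material}

The first three subsections form the complete proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
If $P$ is a probability measure and $P(E)\geq P(F)>0$, then
\[
P(H\mid E)-P(H\mid F)\leq\frac{P(H\cap E)-P(H\cap F)}{P(E)}\leq\frac{P(E\sd F)}{P(E)} .
\]
Replacing $H$ by its complement gives the same bound for the absolute value. Take $P=D_j$ and $\{E,F\}=\{A,U\}$. The last numerator is at most $d(A,U)$, and the denominator is at least $D_j(U)\geq b$. Add the bounds for $j=1,2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
By Lemma~\ref{lem:cond}, $W_A$ and $W_U$ differ by at most $g/8$ on every set.
\begin{enumerate}
\item Here $W_U=0$, so (\ref{eq:err}) gives $e\geq1/2-g/16-\epsilon\geq1/2-g/8$.

\item Put $f_i=\phi^1_i/D_1(A)-\phi^2_i/D_2(A)$, so that $W_A(E)=\sum_if_i\,\theta_i(A\cap E)$ for every $E$. Let $B$ be the union of all clusters, inside $U$ or not, with $f_i>0$. For $C_i\subseteq U$, the number $f_i\theta_i(A)=W_A(C_i)$ is within $g/8$ of $W_U(C_i)$, so it has the same sign and
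\[
|f_i|\geq|W_A(C_i)|\geq7g/8 .
\]
Hence $U\cap B=U^+$. Since $U^+$ contains a cluster, $W_A(B)\geq7g/8$, and therefore
\[
e\leq\err_{\nu_A}(B)+2\epsilon\leq\frac12-\frac{7g}{16}+\frac g8<\frac12-\frac g8 .
\]
Next let $M=A\cap U\cap(B\sd H)$. By accuracy and (\ref{eq:err}),
\[
2\epsilon\geq W_A(B)-W_A(H)=\sum_i|f_i|\,\theta_i\bigl(A\cap(B\sd H)\bigr)\geq\frac{7g}{8}\,\mu(M),
\]
so $\mu(M)\leq4\epsilon/g$. Outside $(A\sd U)\cup M$, the set $A\cap H$ coincides with $U\cap B=U^+$ and the set $A\setminus H$ coincides with $U\setminus B=U^-$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

\begin{proof}
Let $\eta=\min(\epsilon^*,gb/16)$, $\epsilon=g\eta/(4K)$ and $\delta=\delta^*/(4K)$. Say that a call with region $A$ is \emph{accurate} if its pair $(H,e)$ is $\epsilon$-accurate for $\nu_A$.

\medskip\noindent\emph{Accurate calls suffice.}
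As long as all earlier calls were accurate, Lemma~\ref{lem:step} and induction show that the current call occupies the position of a node $U$ of the ideal tree, at some depth $t<K$, and that its region $A$ satisfies
\[
d(A,U)\leq4t\epsilon/g<\eta .
\]
In particular it is one of the first $2K-1$ calls, and $D_j(A)\geq b-\eta\geq b/2$. If all calls are accurate, then DSC splits and stops exactly where the ideal tree does. Each $C_i$ then has a leaf with $d(A,C_i)<\epsilon^*$, so the tree $\epsilon^*$-clusters the components.

\medskip\noindent\emph{Fresh data.}
For $j=1,2$, form a stream of points drawn uniformly with replacement from the original $S_j$. A call with region $A$ can produce each of its $m$ examples by tossing the coin for $j$ and reading further in stream $j$ until a point of $A$ appears. This is exactly resampling.

Suppose for the moment that the streams are instead independent i.i.d.\ sequences from $D_1$ and $D_2$. Condition on the history before a call, and assume that the earlier calls were accurate. The examples of this call are i.i.d.\ from $\nu_A$, so it is inaccurate with probability at most $\delta$, provided that $m>N_\alg(\epsilon,\delta)$. It reads at most $2m/b$ points on average, so by Markov's inequality it reads more than $2m/(b\delta)$ with probability at most $\delta$. A union bound over $2K-1$ calls shows that, with probability at least $1-(4K-2)\delta$, DSC succeeds using only the first $T=\lceil4Km/(b\delta)\rceil$ entries of each stream.

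\medskip\noindent\emph{The actual data.}
In the actual streams, the probability that one of them repeats a sample index among its first $T$ entries is at most $\binom T2(1/n_1+1/n_2)\leq T^2/n$. Given that no index repeats, these entries are independent draws from $D_1$ and $D_2$, as we supposed above. Thus DSC fails with probability at most $(4K-2)\delta+T^2/n$. Since $m=\lceil n^{1/3}\rceil$, we can choose $N$ so that $n>N$ implies both $m>N_\alg(\epsilon,\delta)$ and $T^2/n\leq2\delta$. The failure probability is then at most $\delta^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entire}}

We use two standard facts about a class $\mathcal G$ of VC dimension $v<\infty$; see \cite{VC71} and \cite[Chapters~12 and~13]{DGL96}. First, it cuts out at most $(r+1)^v$ subsets of any $r$ points. Second, for all $\alpha,\delta>0$, the empirical measure $\hat P$ of an i.i.d.\ sample from any $P$ satisfies $\sup_{G\in\mathcal G}|\hat P(G)-P(G)|\leq\alpha$ with probability at least $1-\delta$, once the sample size exceeds a bound depending only on $\alpha,\delta,v$.

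\begin{proof}
\begin{enumerate}
\item Take $\epsilon$ as in Section~\ref{sub:proof} and let $\alpha=b\epsilon/8$. Let $\mathcal G$ consist of the intersections of $K$ sets, each a member of $\mathcal H$ or the complement of one. If $\mathcal H$ has dimension $v$, then $\mathcal G$ cuts out at most $(2(r+1)^v)^K$ subsets of $r$ points, so its dimension is bounded in terms of $v$ and $K$. For large $n$, with probability at least $1-\delta^*$, both empirical measures $\hat D_j$ are therefore within $\alpha$ of $D_j$ on all of $\mathcal G$.

On this event, consider a call such that all earlier calls were accurate. By the first step of Section~\ref{sub:proof}, its depth is less than $K$ and its region has $D_j(A)\geq b/2>\alpha$. For every $H\in\mathcal H$, both $A$ and $A\cap H$ belong to $\mathcal G$, whence
\[
|\hat D_j(H\mid A)-D_j(H\mid A)|\leq\frac{2\alpha}{D_j(A)}\leq\frac\epsilon2 .
\]
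So all weighted training errors are within $\epsilon/2$ of the errors under $\nu_A$, and this call is accurate too. By induction all calls are accurate, which suffices.

\item Let $\theta_i$ be uniform on $C_i=[i-1,i)$ for $i=1,2,3$, and use the weights of Section~\ref{sub:examples}, for which $g=1/63$ and $b=0.1$. Let $\alg_0$ minimize the weighted training error over the eight unions of clusters, breaking ties in a fixed order, and report that error. By Chebyshev's inequality, $\alg_0$ separates the clusters, whether its input is one i.i.d.\ sample or a balanced pair of independent i.i.d.\ samples. Let $\alg$ return the same output, except that when all training points are distinct it adds the set $S$ of these points to $H$.

We check that $\alg$ also separates the clusters, for both kinds of input. Let each sample have at least $r$ points, and let $P$ be the law of the points in one of them. Cut each sample into two halves and fix $\alpha\in(0,1)$. If $P(S)>\alpha$, then one of the at most four halves has $P$-mass above $\alpha/4$. If moreover all points are distinct, this half is missed by an independent half drawn from $P$. Hence
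\[
\Pr\bigl[\mbox{all points are distinct and }P(S)>\alpha\bigr]\leq4(1-\alpha/4)^{\lfloor r/2\rfloor}.
\]
Thus the true errors of the outputs of $\alg$ and $\alg_0$ differ by at most $\alpha$, with probability tending to one uniformly over all distributions. As $\alpha$ is arbitrary, $\alg$ separates the clusters.

Now run DSC with $\alg$. Almost surely all sample points are distinct, so all of them lie in the classifier $H$ found at the root. If the root is a leaf, the tree does not $\frac12$-cluster the components. Otherwise one child receives exactly the input of the root, and the recursion never ends.\qedhere
\end{enumerate}
\end{proof}

\end{document}
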